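# How FINE Can Samples Be? Minimax Limits of Label-Noise Filtering with Many Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The FINE detector of Kim et al. estimates each clean class direction by the first eigenvector of that label's Gram matrix. Its two-class guarantee consists of a constant bias and a sampling error of order $\sqrt{d/n}$. We determine how far both terms can be improved when there are many classes. The features are Gaussian with a fixed known spherical variance and unit means at pairwise angle at least $\theta$. There are at most $n$ labels, each with $n$ examples, and the correct class leads each label by a fixed margin. Put
$$\rho(x)=x^{-\log(\sec\theta+\tan\theta)/\log\log x}.$$
For $d\ge\log n$ and $n/d\to\infty$, the minimax error for the clean direction is $\rho(n)^{1+o(1)}+\Theta(\sqrt{d/n})$. For estimators that use one label at a time, as FINE does, it is $\rho(n)^{1+o(1)}+(d/n)^{1/4}\rho(n/d)^{1/2+o(1)}$. Both rates are attained in polynomial time. The lower bounds persist when every confusion probability is within 1% of its value under symmetric noise, although exactly symmetric noise allows error $O(\sqrt{d/n})$ if all labels are used. For $\log n\le d\le n^{0.99}$, the minimax excess error in detecting a wrong label is $\rho(n)^{2+o(1)}$.

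## 1 Introduction

A classifier trained on noisy labels often benefits from removing suspicious examples first. One way to find them is to examine their features. Correctly labeled examples should point in a common direction, and mislabeled examples should point elsewhere.

Kim et al. [1] turn this idea into the FINE detector. For each label separately, FINE computes the first eigenvector $u$ of the feature Gram matrix and keeps the examples that align with it. Their analysis has two Gaussian classes with unit means at angle $\theta$. If $v$ is the clean mean and the ratio $\tau$ of noisy to clean examples is small, their Theorem 1 gives, at fixed feature variance,
$$\|uu^\top-vv^\top\|_2\lesssim \tau\cos\theta+\sqrt{d/n}.\tag{1}$$
The bias is real: for $\tau<1$, the population eigenvector makes an angle $\frac12\arctan\frac{\tau\sin2\theta}{1+\tau\cos2\theta}$ with $v$.

With two classes, one can remove the bias by fitting a mixture. FINE is used with many classes, however, and its eigenvector requires no model of the wrong ones. We therefore ask what the best possible replacement for (1) is when the number of classes may grow, and whether anything is lost by treating each label separately. Under Assumptions 1 and 2 below, with $d\ge\log n$ and $n/d\to\infty$, our contributions are the following.

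- **The bias can be removed, but more slowly than any power of $n$.** Its optimal replacement is $n^{-(g+o(1))/\log\log n}$, with the exact constant $g=\log(\sec\theta+\tan\theta)$.
- **Treating labels separately costs a square root.** The optimal dimension term is $(d/n)^{1/4+o(1)}$ with one label and $\sqrt{d/n}$ with all labels. We also identify the leading correction to the exponent $1/4$.
- **Symmetric noise is unusually easy.** Using all labels, it permits error $O(\sqrt{d/n})$. Allowing any fixed relative perturbation of the confusion probabilities restores the worst-case rate.
- **The obstruction affects detection itself.** For $d\le n^{0.99}$, we find the sharp exponents for the noise rate and the excess detection error. These lower bounds hold even if every class mean is known.

**Organization.** Section 2 reviews earlier work. Section 3 gives the estimators and the main theorem. Section 4 treats symmetric noise and detection, and Section 5 concludes. The Appendix contains all proofs.

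## 2 Related Works

**Eigenvector-Based Detectors.** Zou and Xia [2] compute FINE's population score gap in the two-class model and enlarge it with a discriminative eigenvector that uses the other labels. That analysis and the one in [1] concern particular detectors. Our lower bounds concern all procedures.

**Mean-Shift Contamination.** When a constant fraction (below one half) of the Gaussian means is arbitrary, Kotekal and Gao [3] show that the univariate minimax error is of order $(\log n)^{-1/2}$. Carpentier et al. [4] treat one-sided shifts using Chebyshev polynomials, again with logarithmic rates. Diakonikolas et al. give an efficient multivariate algorithm [5] and study other base distributions [6]. We borrow from [5] the reduction to the leading eigenspace of a second-moment matrix of bounded trace. FINE's geometry leads to different rates, and our lower bounds must also withstand the information in the other labels.

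**Gaussian Mixtures.** The closest lower bound is that of Regev and Vijayaraghavan [7]. By a pigeonhole argument, they show that learning a uniform $K$-component mixture at separation $o(\sqrt{\log K})$ takes superpolynomially many samples. Our target has constant weight, the other means may be revealed, and the exponent is sharp.

Doss et al. [8] prove the rate $(d/n)^{1/4}+n^{-1/(4K-2)}$ for the mixing distribution when $K$ is fixed and components may collide. For fixed $K$, with separation and weights bounded below, the rate is $\sqrt{d/n}$ up to logarithms [9]. We show that the fourth root returns for a heavy component of a separated mixture when $K$ grows.

**Polynomial Methods.** Unbiased Hermite estimates and the moment-matching argument in Lemma 3 follow Cai and Low [10] and Wu and Yang [11]. Chebyshev extrapolation across a gap is used for support-size estimation in [12]. Obtaining limited independence from linear codes is classical [13]. Our construction places cosets of such a code over a Chebyshev grid. This achieves the optimal extrapolation exponent while keeping the classes separated and the noise nearly symmetric.

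## 3 Method

**Notations.** Fix known constants $\sigma>0$, $\theta\in(0,\pi/2)$ and $\gamma\in(0,1)$. Let $\varphi_w$ be the density of $\mathcal N(w,\sigma^2I_d)$, and write
$$c=\cos\theta,\qquad g=\operatorname{arccosh}(1/c)=\log(\sec\theta+\tan\theta),\qquad \ell(x)=\frac{\log x}{\log\log x},\qquad \rho(x)=e^{-g\ell(x)}.$$
We use the multiclass form of the model in [1].

**Assumption 1.** There are $K$ classes, with $2\le K\le n$. Their means $v_1,\dots,v_K\in\mathbb R^d$ are unknown unit vectors with $|\langle v_i,v_j\rangle|\le c$ for $i\ne j$.

**Assumption 2.** For each label $i$ we observe $n$ features with density $f_i=\sum_jP_{ij}\varphi_{v_j}$, and all observations are independent. The unknown row-stochastic matrix $P$ satisfies $P_{ii}\ge P_{ij}+\gamma$ for $j\ne i$.

Noise rates above one half are allowed. We focus on label 1 and write $v=v_1$, $f=f_1$, $p_j=P_{1j}$ and $p=p_1\ge\gamma$.

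**Definition 1 (Minimax Error).** An estimator is *class-wise* if it uses only the examples with label 1, and *joint* if it may use all examples. The minimax error for a loss is the infimum of those $\delta$ for which some estimator has loss at most $\delta$ with probability at least $3/4$ on every instance. For unit-vector estimates $u$ and the loss $\|uu^\top-vv^\top\|_2$, we denote it by $\mathcal R_{\rm class}$ or $\mathcal R_{\rm joint}$.

**Definition 2 (Nearly Symmetric Noise).** Symmetric noise of rate $\varepsilon$ is the matrix $S$ with $S_{ii}=1-\varepsilon$ and $S_{ij}=\varepsilon/(K-1)$ for $j\ne i$. The noise is *$(\varepsilon,\kappa)$-symmetric* if $|P_{ij}-S_{ij}|\le\kappa S_{ij}$ for all $i,j$.

### 3.1 Chebyshev Filtering

Suppose a unit pilot vector $a$ is within a small constant $\alpha$ of $v$, and put $b=c+\alpha$. Let $T_k$ be the Chebyshev polynomial of degree $k$. The weight $T_k(\langle v_j,a\rangle/b)$ lies in $[-1,1]$ for every wrong class, but grows exponentially in $k$ for the clean class.

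Averages with these weights can be estimated without bias. For a real polynomial $q$, let $\tilde q(t)=\mathbb E\,q(t+\mathrm i\sigma Z)$ with $Z\sim\mathcal N(0,1)$. For $q(t)=T_k(t/b)$, let $\hat\omega_k$ and $\hat y_k$ be the sample averages of
$$\omega(x)=\tilde q(\langle x,a\rangle),\qquad y(x)=x\,\tilde q(\langle x,a\rangle)-\sigma^2a\,\tilde q\,'(\langle x,a\rangle),$$
and set $\hat\mu_k=\hat y_k/\hat\omega_k$.

> **Algorithm 1.** Fix small $\alpha,\xi>0$ and a large constant $k_0$. Set $k=\lfloor(1-2\xi)\ell(n)\rfloor$, $k'=\lfloor(\frac12-\xi)\ell(n/d)\rfloor$ and $r=\lceil n^{\xi/2}\rceil$. Split each label's sample into three nearly equal parts.
>
> 1. From part one of label 1, compute a pilot $a$ (Lemma 5) and the projection $\Pi$ onto the top $\min(r,d)$ eigenvectors of the Gram matrix.
> 2. From part three of label 1, compute $\hat\mu_k$ and $\hat\mu_{k'}$.
> 3. **Class-wise output.** Normalize $\Pi\hat\mu_k+(I-\Pi)\hat\mu_{k'}$.
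> 4. **Joint output.** For each label $i$, compute a pilot $a_i$ from part one and the corresponding $\hat y_{k_0}$ from part two. Project this vector onto the ball of radius $T_{k_0}(1/b)$ to get $z_i$. Normalize the projection of $\hat\mu_k$ onto $\operatorname{conv}\{\pm z_1,\dots,\pm z_K\}$.

### 3.2 Minimax Analysis for the Clean Direction

**Theorem 1 (Optimal perturbation of the clean direction).** *Under Assumptions 1 and 2, for $d\ge\log n$ and $n/d\to\infty$,*
$$\mathcal R_{\rm joint}=\rho(n)^{1+o(1)}+\Theta\big(\sqrt{d/n}\big),$$
$$\mathcal R_{\rm class}=\rho(n)^{1+o(1)}+(d/n)^{1/4}\rho(n/d)^{1/2+o(1)}.$$
*Algorithm 1 attains the upper bounds in polynomial time. For any fixed $\varepsilon\in(0,1-\gamma)$ and $\kappa\in(0,1)$, the lower bounds already hold for $(\varepsilon,\kappa)$-symmetric noise and $K=n^{o(1)}$. The joint lower bound holds even if $v_2,\dots,v_K$ are known.*

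The notation means that, once $n/d$ is large enough, the upper bounds hold with each $o(1)$ replaced by any fixed negative number, and the lower bounds with any fixed positive number. The constants $\alpha$ and $\xi$ are chosen accordingly.

The first term has a simple explanation. A polynomial of degree $k$ can amplify $v$ over the wrong classes by about $e^{gk}$, and there are configurations where it can do no better. Estimating moments of degree $k$ takes about $k^k$ samples, so $k\approx\ell(n)$.

The second term measures the cost of FINE's class-wise design. All the means can be tilted toward a hidden direction so that the first-order effects on label 1 cancel, while the other labels reveal that direction. If $d/n$ is held at a small constant $\beta$ and $n\to\infty$, the two errors are therefore $\Theta(\beta^{1/2})$ and $\beta^{1/4+o(1)}$ as $\beta\to0$. In particular, no class-wise estimator can keep the second term of (1) while replacing the first by a function of $n$ that tends to zero.

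## 4 Applications

### 4.1 Symmetric Noise

Symmetric noise is a standard benchmark and is used in [1]. The next result, together with Theorem 1, shows that guarantees under it need not survive a small misspecification.

**Proposition 1.** *In the setting of Theorem 1, restrict $P$ to exactly symmetric noise of unknown rate. Then the joint minimax error is $\Theta(\sqrt{d/n})$.*

### 4.2 Noise Rates and Noisy Label Detection

A detector is a data-dependent set $\mathcal A\subset\mathbb R^d$ of features accepted as clean. On a fresh example with label 1, it errs with probability $p-\int_{\mathcal A}h$, where $h=2p\varphi_v-f$. Its *excess error* over the best detector is therefore
$$\mathcal E(\mathcal A)=\int\big(\max(h,0)-\mathbf 1_{\mathcal A}h\big).\tag{2}$$

**Theorem 2 (Optimal detection).** *Under Assumptions 1 and 2, let $\log n\le d\le n^{0.99}$ and $n\to\infty$. The minimax error for $|\hat p-p|$ is $\rho(n)^{1+o(1)}$, and the minimax excess error is $\rho(n)^{2+o(1)}$. Class-wise procedures attain both. The lower bounds hold for joint procedures that know all the means, under $(\varepsilon,\kappa)$-symmetric noise as in Theorem 1.*

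The detector in Theorem 2 uses a density estimate that we do not claim is computable in polynomial time.

## 5 Conclusion

We have identified the optimal replacement for both terms of FINE's perturbation bound in its many-class Gaussian model. The class angle fixes the bias exponent, and access to the other labels determines whether the dimension enters through a square root or a fourth root. The results are asymptotic, hold $\sigma$ fixed, and allow the number of classes to grow. They do not predict accuracy on a particular benchmark. The regime in which $\sigma$ decreases with $n$ is left open.

## Appendix A: Theoretical Guarantees

### A.1 Preliminaries

The constant $C$ may change from line to line. It depends on the fixed parameters, but never on $n,d,K$ or $k$. We always take $n/d$ sufficiently large. If $k=(t+o(1))\ell(x)$ for a fixed $t>0$, then
$$k!=x^{t+o(1)},\qquad k^k=x^{t+o(1)},\qquad C^k=x^{o(1)}.\tag{3}$$
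Every fixed negative power of $n$ is $o(\rho(n)^C)$. On $[-1,1]$ we have $|T_k|\le1$ and $|T_k'|\le k^2$, while $T_k(t)=\cosh(k\operatorname{arccosh}t)$ for $t\ge1$. The loss in Theorem 1 is the sine of the angle between $u$ and $v$, so it is at most $\|u-v\|$.

We use three standard results.

**Fano's Inequality.** If $J\ge2$ laws each have KL divergence at most $I$ to a common law, then every test among them errs under one of them with probability at least $1-(I+\log2)/\log J$.

**Gram Matrix Concentration** [14, Remark 5.40]. Suppose every one-dimensional marginal of $X\in\mathbb R^d$ has sub-Gaussian norm bounded by a constant, and $n\ge d$. For independent copies $X_l$, we have $\|n^{-1}\sum_lX_lX_l^\top-\mathbb EXX^\top\|_2\le C\sqrt{d/n}$ with probability at least $1-e^{-2d}$.

**Density Selection** [15, Chapter 6]. Given a finite class $\mathcal F$ of at least two densities and $n$ samples from $f$, the minimum distance estimate satisfies
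$$\mathbb E\|\hat f-f\|_1\le3\min_{f'\in\mathcal F}\|f'-f\|_1+C\sqrt{\log|\mathcal F|/n}.$$

### A.2 Proof of Theorem 1: Lower Bounds

We first construct separated wrong classes that can imitate the clean class up to degree $k$.

**Lemma 1.** *For every $\eta\in(0,1)$ there is an integer $A$ with the following property. For $k\ge1$ and $m=Ak$, there are $(k+1)^2$ disjoint subsets of $\{\pm m^{-1/2}\}^m$, of equal size, such that:*

1. *a uniform point of any one subset has $k$-wise independent uniform signs;*
2. *distinct points $y,y'$ of their union satisfy $|\langle y,y'\rangle|\le\eta$.*

*Proof.* Let $D=\lceil\log_2(4(eA)^k)\rceil$, and choose a uniformly random linear map $G:\mathbb F_2^D\times\mathbb F_2^{2k}\to\mathbb F_2^m$. Put $y(x,z)_i=m^{-1/2}(-1)^{G(x,z)_i}$.

There are at most $(eA)^k$ nonempty sets of at most $k$ rows of $G$. With probability at least $3/4$, none of these sets sums to zero in its first $D$ coordinates. In that case, for each fixed $z$ and uniform $x$, the signs of $y(x,z)$ are $k$-wise independent and uniform.

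The inner product of two points is the average sign of $G$ at the difference of their arguments. By Hoeffding's inequality and a union bound over nonzero differences, some such average exceeds $\eta$ in absolute value with probability at most
$$2^{D+2k}\cdot2e^{-\eta^2m/2}\le16\big(4eA\,e^{-\eta^2A/2}\big)^k<\tfrac12$$
when $A$ is large. Fix a map that avoids both failures, and take the subsets given by $(k+1)^2\le4^k$ different values of $z$. ∎

**Lemma 2.** *Fix $b\in(0,c)$, and choose $\eta>0$ with $b+\eta<c$ and $b^2+\eta^2\le b$. Put*
$$g_b=\operatorname{arccosh}(1/b),\qquad\Lambda=8\eta^{-1}(k+1)^4e^{kg_b},\qquad v(s)=(\sqrt{1-s^2},s,0,\dots,0).$$
*For each $k\ge1$ there are $N$ unit vectors $w_2,\dots,w_{N+1}\in\mathbb R^{2+Ak}$, with $(k+1)^2\le N\le2^{Ak}$ and $\sum_jw_j=0$, and real functions $\lambda_j$, such that for $|s|\le\eta$:*

1. *distinct vectors among $v(s),w_2,\dots,w_{N+1}$ have inner product at most $b+\eta$ in absolute value;*
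2. *$q(v(s))=\sum_j\lambda_j(s)q(w_j)$ for every polynomial $q$ of degree at most $k$;*
3. *$|\lambda_j(0)|\le\Lambda/N$ and $|\lambda_j(s)-\lambda_j(-s)|\le\Lambda|s|/N$.*

*Proof.* Let $t_0,\dots,t_k$ be the zeros of $T_{k+1}$. By discrete orthogonality, their Lagrange polynomials are
$$L_i(t)=\frac1{k+1}\Big(1+2\sum_{l=1}^kT_l(t_i)T_l(t)\Big).$$
Hence $|L_i|\le2$ and $|L_i'|\le2k^2$ on $[-1,1]$, and $|L_i|\le2e^{kg_b}$ on $[-1/b,1/b]$.

Index the sets of Lemma 1 as $Y_{ii'}$, with $0\le i,i'\le k$. To each $y\in Y_{ii'}$ associate
$$w=\Big(bt_i,\ \eta t_{i'},\ \sqrt{1-b^2t_i^2-\eta^2t_{i'}^2}\;y\Big),\qquad \lambda(s)=\frac{L_i(\sqrt{1-s^2}/b)\,L_{i'}(s/\eta)}{|Y_{ii'}|}.$$
These vectors sum to zero, because the nodes are symmetric and the signs are balanced. Two of them have inner product at most $b^2+\eta^2+\eta$ in absolute value, and $|\langle w,v(s)\rangle|\le b+\eta$. This proves item 1. Item 3 follows from the bounds on $L_i$ and from $|Y_{ii'}|=N/(k+1)^2$.

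For item 2, let $y$ be uniform on the whole cube. For $x$ in the unit disk of $\mathbb R^2$, define $Q(x)=\mathbb E\,q(x,\sqrt{1-\|x\|^2}\,y)$. Terms of odd degree in $y$ vanish, so $Q$ is a polynomial of degree at most $k$. On the unit circle, $Q(x)=q(x,0)$. By $k$-wise independence, $Q(bt_i,\eta t_{i'})$ is the average of $q(w)$ over the vectors associated with $Y_{ii'}$. Lagrange interpolation of $Q$ in each variable now gives item 2. ∎

Taking $q=1$ shows that $\sum_j\lambda_j(s)=1$.

**Lemma 3.** *Let $f^\circ$ be a mixture of densities $\varphi_w$ with $\|w\|=1$, and let $\bar w$ be its mean. Put $\|F\|_*^2=\int F^2/\varphi_{\bar w}$. Then $\int F^2/f^\circ\le C\|F\|_*^2$. If unit vectors $z_j$ and real numbers $\nu_j$ satisfy $\sum_j\nu_jq(z_j)=0$ whenever $\deg q\le k$, then*
$$\Big\|\sum_j\nu_j\varphi_{z_j}\Big\|_*^2\le\Big(\sum_j|\nu_j|\Big)^2\frac{C^k}{k!}.$$

*Proof.* Jensen's inequality gives
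$$f^\circ(x)\ge\varphi_0(x)e^{(\langle x,\bar w\rangle-1/2)/\sigma^2}\ge e^{-1/(2\sigma^2)}\varphi_{\bar w}(x),$$
which proves the first claim. The squared norm in the second claim equals $\sum_{i,j}\nu_i\nu_j\exp(\langle z_i-\bar w,z_j-\bar w\rangle/\sigma^2)$. Expand the exponential. The terms of degree at most $k$ vanish, and the rest are bounded by $(\sum_j|\nu_j|)^2\sum_{l>k}(4/\sigma^2)^l/l!$. ∎

We now prove three lower bounds, using $\mathrm{KL}\le\chi^2$ throughout. Fix $b<c$ and $\xi>0$. In the first two constructions $K=N+1\to\infty$, the diagonal entries of $P$ tend to $1-\varepsilon>\gamma$, and the other entries tend to zero uniformly. Hence Assumption 2 holds. Also $k=O(\ell(n))$, so $K=n^{o(1)}$ and $2+Ak\le d/2$.

**The term $\rho(n)$.** Apply Lemma 2 with $k=\lceil(1+\xi)\ell(n)\rceil$. Put $s=\kappa\varepsilon/\Lambda\le\eta$ and $\nu_j=\lambda_j(s)-\lambda_j(-s)$. Then $\sum_j\nu_j=0$ and $|\nu_j|\le\kappa\varepsilon/N$. Define two instances by
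$$v_1^\pm=v(\pm s),\qquad v_j=w_j,\qquad P_{i1}^\pm=S_{i1},\qquad P_{ij}^\pm=S_{ij}\mp\tfrac12S_{i1}\nu_j\qquad(j\ge2).$$
Both are $(\varepsilon,\kappa)$-symmetric. For every label $i$,
$$f_i^+-f_i^-=S_{i1}\Big(\varphi_{v(s)}-\varphi_{v(-s)}-\sum_j\nu_j\varphi_{w_j}\Big).$$
By Lemmas 2 and 3, the KL divergence between the two entire datasets is at most $nKC^k/k!$. This tends to zero by (3), and so does their total variation distance.

The two targets are at distance $2s\sqrt{1-s^2}>s$ in our loss. No estimator can therefore be within $s/2$ of the target with probability $3/4$ under both instances. Since $s=\exp(-(1+\xi+o(1))g_b\ell(n))$, letting $\xi\downarrow0$ and $b\uparrow c$ gives the lower bound $\rho(n)^{1+o(1)}$. It holds for joint estimators, and hence for class-wise ones.

**The class-wise dimension term.** Apply Lemma 2 with $k=\lceil(\frac12+\xi)\ell(n/d)\rceil$. Take $P=S$, $w_1=v(0)$ and $\beta=\alpha(d/n)^{1/4}$, where $\alpha$ is a small constant. By (3), $C^k/k!\le\beta^2$. Set
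$$s_1=\frac{\varepsilon\beta}{\Lambda},\qquad s_j=-\frac{(1-\varepsilon)N}{\varepsilon}\,s_1\lambda_j(0)\quad(j\ge2).$$
Then $|s_j|\le\beta$ for all $j$, and
$$\sum_{j\ge1}p_js_jq(w_j)=0\qquad\text{whenever }\deg q\le k.\tag{4}$$
For a unit vector $z$ orthogonal to the first $2+Ak$ coordinates, use the means
$$v_j^z=\sqrt{1-s_j^2}\,w_j+s_jz.$$
Their pairwise inner products are at most $b+\eta+\beta^2\le c$ in absolute value. Let $f^z$ be the resulting density of label 1. Let $f^\circ=\sum_jp_j\varphi_{w_j}$, with $\bar w$ and $\|\cdot\|_*$ as in Lemma 3.

On the unit ball, the first two derivatives of $w\mapsto\varphi_w$ in a unit direction $e$ are
$$\sigma^{-2}\langle x-w,e\rangle\varphi_w\qquad\text{and}\qquad(\sigma^{-4}\langle x-w,e\rangle^2-\sigma^{-2})\varphi_w.$$
Both have $\|\cdot\|_*$-norm at most $C$, because $\varphi_w^2/\varphi_{\bar w}=e^{\|w-\bar w\|^2/\sigma^2}\varphi_{2w-\bar w}$. Since $\|v_j^z-w_j-s_jz\|\le\beta^2$, Taylor's formula gives
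$$f^z-f^\circ=\frac{\langle x,z\rangle}{\sigma^2}\sum_jp_js_j\varphi_{w_j}+F,\qquad\|F\|_*\le C\beta^2.$$
The vector $z$ is orthogonal to $\bar w$ and to every $w_j$, so its coordinate integrates out separately. The first term thus has squared norm $\sigma^{-2}\|\sum_jp_js_j\varphi_{w_j}\|_*^2$, which is at most $C\beta^4$ by (4) and Lemma 3. Therefore
$$n\,\mathrm{KL}(f^z\|f^\circ)\le C\alpha^4d,$$
with $C$ independent of $\alpha$.

At least $d/2$ coordinates are available for $z$. Random signs and Hoeffding's inequality give $\lfloor e^{d/32}\rfloor$ choices of $z$ with pairwise inner products at most $1/2$ in absolute value. The corresponding targets are at distance at least $s_1/\sqrt2$ from one another. For small $\alpha$, Fano's inequality yields
$$\mathcal R_{\rm class}\ge s_1/4=(d/n)^{1/4}\exp\big(-(\tfrac12+\xi+o(1))g_b\ell(n/d)\big).$$
Again let $\xi\downarrow0$ and $b\uparrow c$.

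**The joint dimension term.** Take $P=S$, with a constant $K$ large enough for Assumption 2. Let $v_j=e_j$ for $j\ge2$. Let $v_1=\sqrt{1-s^2}\,e_1+sz$, where $s=\alpha\sqrt{d/n}$ and $z$ ranges over a packing as above, orthogonal to $e_1,\dots,e_K$. By convexity, the KL divergence of the dataset to the one with $v_1=e_1$ is at most
$$n\sum_iS_{i1}\frac{\|v_1-e_1\|^2}{2\sigma^2}\le\frac{\alpha^2d}{\sigma^2}.$$
For small $\alpha$, Fano's inequality gives $\mathcal R_{\rm joint}\ge s/4$.

The maximum of two lower bounds is at least half their sum, so the lower bounds of Theorem 1 follow. ∎

### A.3 Proof of Theorem 1: Upper Bounds

Now let $b=c+\alpha$, with $\alpha$ small enough that $b<1-2\alpha$.

**Lemma 4.** *Fix a unit vector $a$, and let $q(t)=T_k(t/b)$ with $k\ge1$. Then*
$$\mathbb E\hat\omega_k=\sum_jp_jq(\langle v_j,a\rangle),\qquad\mathbb E\hat y_k=\sum_jp_jq(\langle v_j,a\rangle)v_j.$$
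*Put $\zeta_k=\hat y_k-\mathbb E\hat y_k$ and $V_k=(Ck)^k$. For any fixed orthogonal projection $\Pi$ and fixed unit vectors $e_1,\dots,e_K$,*
$$\operatorname{Var}\hat\omega_k\le\frac{V_k}n,\qquad\mathbb E\|\Pi\zeta_k\|^2\le\operatorname{rank}(\Pi)\frac{V_k}n,\qquad\mathbb E\max_i|\langle\zeta_k,e_i\rangle|\le\log(2K)\sqrt{\frac{V_k}n}.$$

*Proof.* For independent standard normals $Z,Z'$, rotation invariance gives $\mathbb E(Z+\mathrm iZ')^l=0$ for $l\ge1$. Hence $\mathbb E\,\tilde q(t+\sigma Z)=q(t)$ for every polynomial $q$. This gives the first expectation, and Gaussian integration by parts gives the second.

The absolute coefficients of $q$ and $q'$ sum to at most $C^k$. For $X\sim f$, the fourth moments of $\tilde q(\langle X,a\rangle)$ and $\tilde q\,'(\langle X,a\rangle)$ are therefore at most
$$C^k\,\mathbb E(1+\sigma|Z|+\sigma|Z'|)^{4k}\le(Ck)^{2k}.$$
Also $\mathbb E\langle X,e\rangle^4\le C$ for unit $e$, and $\mathbb E\max_i\langle X,e_i\rangle^4\le C\log^2(2K)$. By Cauchy–Schwarz,
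$$\mathbb E\,\omega(X)^2+\mathbb E\langle y(X),e\rangle^2\le(Ck)^k,\qquad\mathbb E\max_i\langle y(X),e_i\rangle^2\le(Ck)^k\log(2K).$$
The first two claimed inequalities follow by averaging and summing over a basis. For the third, symmetrization and the maximal inequality for Rademacher sums bound the left side by $C\big(n^{-1}\log(2K)\,\mathbb E\max_i\langle y(X),e_i\rangle^2\big)^{1/2}$. ∎

**Lemma 5.** *Let $M=\sum_jp_jv_jv_j^\top$, and let $\Pi_r$ project onto the top $\min(r,d)$ eigenvectors of the sample Gram matrix. With probability at least $1-C/n^2$, the following hold.*

1. *For every $r\ge1$ and every unit $z\in\ker\Pi_r$, we have $z^\top Mz\le\beta_r^2:=1/r+C\sqrt{d/n}$. Consequently $\|(I-\Pi_r)v\|\le\beta_r/\sqrt\gamma$.*
2. *A polynomial-time class-wise procedure returns a unit vector $a$ with $\|a-v\|\le\alpha$.*

*Proof.* The normalized Gram matrix has expectation $M+\sigma^2I$. Since $d\ge\log n$, its error is at most $C\sqrt{d/n}$ with probability at least $1-n^{-2}$. The matrix $M$ is positive semidefinite with trace one, so its $(r+1)$st eigenvalue is at most $1/r$. Item 1 follows from Weyl's inequality and $M\succeq\gamma vv^\top$.

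For item 2, choose an odd constant $l$ with $\cos^l(\theta/2)\le\gamma/8$ and $(\gamma/2)^{1/l}\ge1-\alpha^2/2$. The function $F(a)=\sum_jp_j\langle v_j,a\rangle^l$ is $l$-Lipschitz on the unit ball, and $F(v)\ge p-\gamma/8$.

Use half of the available sample to compute $\Pi_r$ for a large constant $r$. By item 1, a sufficiently fine net of the unit sphere in its range has constant size and contains a point with $F\ge p-\gamma/4$. On the other half, estimate $F$ at each net point by averaging $\tilde q(\langle x,a\rangle)$ with $q(t)=t^l$. By the fourth-moment Markov inequality, all these estimates are within $\gamma/16$ with probability $1-C/n^2$. Their maximizer $a$ then has $F(a)\ge p-3\gamma/8$.

By the triangle inequality for angles between lines, at most one $j$ has $|\langle v_j,a\rangle|>\cos(\theta/2)$. The other indices contribute at most $\gamma/8$ to $F(a)$. So such a $j$ exists, and $p_j\langle v_j,a\rangle^l\ge p-\gamma/2$. Assumption 2 forces $j=1$. Thus $\langle v,a\rangle^l\ge\gamma/2$, which gives $\|a-v\|\le\alpha$. ∎

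Condition on the events of Lemma 5. For $m\in\{k,k'\}$, put
$$H_m=p\,T_m(\langle v,a\rangle/b)\ge\frac\gamma2e^{mg'},\qquad g'=\operatorname{arccosh}\frac{1-\alpha}{c+\alpha}.$$
Note that $g'\to g$ as $\alpha\to0$. The weights of the wrong classes lie in $[-1,1]$. Hence $|\mathbb E\hat\omega_m-H_m|\le1$ and $\mathbb E\hat y_m=H_mv+B_m$, where, for unit $z$,
$$|\langle B_m,z\rangle|\le\sum_jp_j|\langle v_j,z\rangle|\le(z^\top Mz)^{1/2}\le1.\tag{5}$$
By (3), $V_k\le n^{1-\xi}$ and $V_{k'}\le(n/d)^{1/2}$. With probability $1-o(1)$ we therefore have $|\hat\omega_m-H_m|\le2$ and $\hat\omega_m\ge H_m/2\ge1$. We will use the identity
$$\hat\mu_m-v=\frac{B_m+(H_m-\hat\omega_m)v+\zeta_m}{\hat\omega_m}.\tag{6}$$
In each application of Markov's inequality below, take $C$ large enough that the failure probability is at most $0.01$.

**Class-wise output.** Lemma 4 gives $\mathbb E\|\Pi\zeta_k\|^2\le rn^{-\xi}=o(1)$ and $\mathbb E\|\zeta_{k'}\|^2\le(d/n)^{1/2}$. By (5), (6) and Lemma 5,
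$$\|\Pi(\hat\mu_k-v)\|\le\frac C{H_k},\qquad\|(I-\Pi)(\hat\mu_{k'}-v)\|\le C\,\frac{n^{-\xi/4}+(d/n)^{1/4}}{H_{k'}}.$$
Normalization at most doubles the distance to $v$. The error is thus at most
$$C\big(e^{-kg'}+n^{-\xi/4}+(d/n)^{1/4}e^{-k'g'}\big).$$
Taking $\alpha$ and $\xi$ small proves the class-wise bound.

**Joint output.** Since $K\le n$, all the pilots are accurate with probability $1-C/n$. Condition on this event. Choose $k_0$ so that $\frac\gamma2e^{k_0g'}\ge2$ for all sufficiently small $\alpha$, and define
$$D_{ij}=P_{ij}\,T_{k_0}(\langle v_j,a_i\rangle/b).$$
Then $D_{ii}\ge2$ and $\sum_{j\ne i}|D_{ij}|\le1$. Considering a largest coordinate shows that $\|Dx\|_\infty\ge\|x\|_\infty$ for all $x$. So $D$ is invertible, and the first row $(\nu_i)$ of $D^{-1}$ satisfies $\sum_i|\nu_i|\le1$.

Before projection, the statistic for label $i$ has mean $\sum_jD_{ij}v_j$. This mean lies in the ball onto which we project, so Lemma 4 gives $\mathbb E\|z_i-\sum_jD_{ij}v_j\|\le C\sqrt{d/n}$. The point $v^*=\sum_i\nu_iz_i$ lies in $\operatorname{conv}\{\pm z_i\}$, and by Markov's inequality
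$$\|v^*-v\|\le C\sqrt{d/n},$$
with $C$ independent of $\alpha$ and $\xi$.

By (6), $\hat\mu_k=\mu+\zeta_k/\hat\omega_k$ for a vector $\mu$ with $\|\mu-v\|\le6/H_k$. The projection $\tilde v$ of $\hat\mu_k$ onto the convex hull satisfies
$$\|\tilde v-v^*\|^2\le\langle\hat\mu_k-v^*,\tilde v-v^*\rangle\le\|\mu-v^*\|\,\|\tilde v-v^*\|+2\max_i|\langle\zeta_k,z_i\rangle|.$$
Given the pilots, the $z_i$ are bounded and independent of $\zeta_k$. Lemma 4 and Markov's inequality bound the last term by $Cn^{-\xi/2}\log n$. Solving the quadratic inequality gives
$$\|\tilde v-v\|\le C\sqrt{d/n}+Ce^{-kg'}+n^{-\xi/5}.$$
Normalizing and taking $\alpha$ and $\xi$ small completes the proof.

Both outputs require only eigendecompositions, a net of constant size, polynomials of degree $O(\log n)$, and at most one convex quadratic program. They can therefore be computed in polynomial time. ∎

### A.4 Proof of Proposition 1

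The lower bound is the last construction of Section A.2.

For the upper bound, let $\bar v=K^{-1}\sum_jv_j$ and $\lambda=S_{11}-S_{12}\ge\gamma$. Label $i$ has mean $m_i=\lambda v_i+(1-\lambda)\bar v$, so $\bar v=K^{-1}\sum_im_i$. Moreover,
$$\|\bar v\|^2\le\frac{1+c}2<1,\qquad\|m_1-\bar v\|\ge\gamma(1-\|\bar v\|).$$
The ray from $\bar v$ through $m_1$ meets the unit sphere at $v$. Explicitly, with $e=(m_1-\bar v)/\|m_1-\bar v\|$,
$$v=\bar v+\Big(\sqrt{\langle\bar v,e\rangle^2+1-\|\bar v\|^2}-\langle\bar v,e\rangle\Big)e.$$
By the two bounds above, this expression is $C$-Lipschitz in $(m_1,\bar v)$ on a neighborhood of constant radius. Sample means estimate both arguments with mean squared error at most $(\sigma^2d+1)/n$. ∎

### A.5 Proof of Theorem 2

For any instance we can write $h=p\varphi_v(1-R)$, where
$$R(x)=\sum_{j\ge2}\frac{p_j}p\,e^{\langle x,v_j-v\rangle/\sigma^2}.$$
If $p<1$, the derivative of $\log R$ along $v$ is a weighted average of the numbers $(\langle v_j,v\rangle-1)/\sigma^2$. Hence
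$$-2/\sigma^2\le\partial_v\log R\le-(1-c)/\sigma^2.\tag{7}$$
Under $\varphi_v$, write $x=x_1v+x'$ with $x'\perp v$. Then $x_1\sim\mathcal N(1,\sigma^2)$ is independent of the centered Gaussian vector $x'$.

**Lower bounds.** Apply Lemma 2 with $k=\lceil(1+\xi)\ell(n)\rceil$. Use the means $v=v(0),w_2,\dots,w_K$, and put $t=\kappa\varepsilon(1-\varepsilon)/\Lambda$. Keep every row of $S$ except the first, and set
$$p^\pm=1-\varepsilon\pm t,\qquad p_j^\pm=\varepsilon/N\mp t\lambda_j(0)\quad(j\ge2).$$
As in Section A.2, both instances are admissible and $(\varepsilon,\kappa)$-symmetric.

Let $f^\circ,h^\circ,R^\circ$ correspond to $P=S$. Then $f^\pm=f^\circ\pm F$, where $F=t(\varphi_v-\sum_j\lambda_j(0)\varphi_{w_j})$. The absolute coefficients of $F$ sum to at most 2, so Lemma 3 gives
$$\|F\|_1^2\le\|F\|_*^2\le C^k/k!=o(1/n).$$
By the first claim of Lemma 3, the two datasets have total variation distance $o(1)$. This proves the lower bound $t/2$ for estimating $p$.

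For detection, note that $h^\pm=h^\circ\pm2t\varphi_v\mp F$. The integrand in (2) is 1-Lipschitz in $h$, so omitting $F$ changes each excess error by $o(n^{-1/2})$. On the set $G=\{|1-R^\circ|\le t\}$, we have $h^\circ+2t\varphi_v\ge t\varphi_v$ and $h^\circ-2t\varphi_v\le-t\varphi_v$. Every set $\mathcal A$ therefore satisfies
$$\mathcal E^+(\mathcal A)+\mathcal E^-(\mathcal A)\ge t\int_G\varphi_v-o(n^{-1/2}).\tag{8}$$

It remains to bound the probability of $G$. Since $\sum_{j\ge2}w_j=0$, Jensen's inequality gives $R^\circ(x')\ge\varepsilon/(1-\varepsilon)$. Also $\mathbb ER^\circ(x')\le e^{1/(2\sigma^2)}\varepsilon/(1-\varepsilon)$. Thus $|\log R^\circ(x')|\le C$ with probability at least $1/2$.

For each such $x'$, (7) shows that $\log R^\circ(x_1v+x')$ vanishes at some $|x_1|\le C$. It is at most $t/2$ in absolute value on a surrounding interval of length $\sigma^2t/2$. This interval lies in $G$, and the density of $x_1$ on it is at least $1/C$. Hence $\int_G\varphi_v\ge t/C$.

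By (8), the two excess errors sum to at least $t^2/C$. No detector can make each smaller than $t^2/(2C)$ with probability $3/4$ under its own instance. Since $t=\exp(-(1+\xi+o(1))g_b\ell(n))$, letting $\xi\downarrow0$ and $b\uparrow c$ proves both lower bounds.

**Upper bound for the noise rate.** Use the notation of Section A.3. Because $d\le n^{0.99}$, the class-wise output satisfies $\|u-v\|\le Ce^{-kg'}$. Define
$$\hat p=\frac{\hat\omega_k}{T_k(\langle u,a\rangle/b)}.$$
Both $\langle u,a\rangle$ and $\langle v,a\rangle$ lie in $[1-2\alpha,1]$. On this interval the derivative of $\log T_k(t/b)$ lies between $0$ and $k/\sqrt{t^2-b^2}\le Ck$. Together with $|\hat\omega_k-H_k|\le2$, this shows that both $|\hat p-p|$ and $\|u-v\|$ are at most
$$\delta:=Cke^{-kg'}.$$

**Upper bound for detection.** We first estimate $f$ by Maurey's sampling argument. Let $J=\lceil\sqrt{n/d}\rceil$, and draw $W_1,\dots,W_J$ independently from the mixing distribution of $f$. Then
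$$\mathbb E\Big\|J^{-1}\sum_l\varphi_{W_l}-f\Big\|_1^2\le\mathbb E\int\frac{(J^{-1}\sum_l\varphi_{W_l}-f)^2}{\varphi_0}\le\frac{e^{1/\sigma^2}}J.$$
Round the means to a $J^{-1/2}$-net of the sphere, using $\|\varphi_w-\varphi_{w'}\|_1\le\|w-w'\|/\sigma$. This gives a fixed class of at most $(3\sqrt J)^{dJ}$ densities that approximates every admissible $f$ within $C/\sqrt J$. With probability at least $0.99$, density selection then yields
$$\|\hat f-f\|_1\le C(d/n)^{1/4}\sqrt{\log n}.$$

Accept the set $\mathcal A=\{2\hat p\varphi_u>\hat f\}$. A point contributes to (2) only if $|h|\le2|\hat p\varphi_u-p\varphi_v|+|\hat f-f|$. Hence
$$\mathcal E(\mathcal A)\le2\|\hat f-f\|_1+\int|h|\,\mathbf 1\{|h|\le4|\hat p\varphi_u-p\varphi_v|\}.$$
The set where $|\langle x,u-v\rangle|>\delta\log n$ has probability at most $1/n$ under both $\varphi_u$ and $\varphi_v$. It contributes at most $C/n$ to the integral.

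Elsewhere, the identity $\varphi_u/\varphi_v=e^{\langle x,u-v\rangle/\sigma^2}$ gives $4|\hat p\varphi_u-p\varphi_v|\le tp\varphi_v$, with $t=C\delta\log n=o(1)$. This region contributes at most $t\int_{\{|1-R|\le t\}}\varphi_v$. By (7), for each $x'$ the condition $|1-R|\le t$ confines $x_1$ to an interval of length $Ct$. If $p=1$, the condition never holds. Therefore
$$\mathcal E(\mathcal A)\le C\Big(\delta^2\log^2n+(d/n)^{1/4}\sqrt{\log n}+1/n\Big).$$
The last two terms are polynomially small in $n$. Taking $\alpha$ and $\xi$ small gives the upper bounds $\rho(n)^{1+o(1)}$ for the noise rate and $\rho(n)^{2+o(1)}$ for detection. ∎
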